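# Worst-Case Performance of Myopic Hop-by-Hop Allocation in Networks with Multiple Transmitters and Linear Equal Holding Costs

Claude

*Autonomous unpublished manuscript*

*Abstract*—A receiver divides $T$ slots per phase among $M$ transmitters whose queue lengths it learns one phase late. It is known that reported packets should be served first. We ask how much is lost by the *myopic* policy, which gives each remaining slot to the transmitter most likely to use it. For arrivals that are i.i.d. from phase to phase with finite mean, we prove that its expected total waiting time exceeds the minimum by at most one phase for each packet that an optimal policy sends late. The constant one is best possible. From an empty system, the $\beta$-discounted myopic cost is at most $2/(2-\beta)$ times the minimum, and from any state the long-run average cost is at most twice the minimum. These bounds persist under arbitrary dependence across transmitters and over time, provided the $T$ largest conditional probabilities of using a slot are the same in every phase. In that larger class $2/(2-\beta)$ is sharp, and without discounting no rule that is ignorant of later arrival laws can guarantee a factor below 2. For independent, time-homogeneous arrivals and an empty start, the worst undiscounted ratio tends to exactly $3/2$ as the load tends to zero. At general loads we only locate it between $3/2$ and 2.

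## I. INTRODUCTION

We study the hop-by-hop flow control model of Bournas, Beutler, and Teneketzis [1]. Several transmitters share a slotted channel to one receiver. Before each *phase* of $T$ slots, the receiver divides the slots among them on the basis of queue lengths that are one phase old. Thus some waiting packets have been reported to the receiver, while others are known only in distribution. Every packet left waiting at the end of a phase costs one unit.

Versions with one and two transmitters were treated by Rosberg and Gopal [3] and by Cansever and Milito [4], [5]. For $M$ transmitters, it is shown in [1] that reported packets should be served first, so that only the *spare* slots require a decision. The optimal decision is shown there to be monotone when $M=2$, and to be an even split when the arrival laws are identical. The time-average problem is studied in [2]. For closely related models, Ehsan and Liu obtained a threshold structure for two queues [6] and sufficient conditions for the optimality of an index policy [7]. For general arrival laws one is still left with a dynamic program that has up to $\binom{M+T-1}{M-1}$ actions in a state.

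We ask how much can be gained by solving this dynamic program at all. The obvious alternative is to hand out the spare slots one at a time, each to the transmitter most likely to use it. This myopic policy minimizes the expected backlog one phase ahead. It may, however, leave a transmitter with large bursts uncovered, and a burst takes away the spare slots of later phases.

It is elementary that two policies which serve reported packets first have backlogs within $T$ of each other. This says little when the optimal backlog is small compared with $T$, and it gives no bound on the ratio of costs. For instance, if all the traffic belongs to one transmitter, an even split may have positive cost while the optimal cost is zero.

Our main result is that, for arrivals that are i.i.d. over phases, the myopic policy loses at most one phase of waiting, in expectation, for each packet that an optimal policy itself sends late. This yields a factor of 2 for the average cost, and for every horizon from an empty system, whatever $M$, $T$, and the arrival laws may be. The proof uses no property of the value function. It rests on a potential function of the difference between two backlogs, and it needs only a time-invariance condition that is much weaker than independence.

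Guarantees with a factor of 2 are known for other stochastic control problems. Chan and Farias [8] prove one for myopic policies in stochastic depletion problems. It concerns reward collected, and a ratio bound on the packets sent gives no ratio bound on the packets left waiting. For inventory control, Levi, Pál, Roundy, and Shmoys [9] obtain the factor 2 with a cost-balancing policy and show that the myopic policy can be arbitrarily bad. We know of no earlier constant-factor guarantee for myopic allocation in the model of [1].

Section II gives the model and the time-invariance condition. Section III proves the main bounds, and Section IV improves the ratio at light loads. Section V shows in what sense each constant is best possible.

## II. PROBLEM FORMULATION

For a vector $z$, let $|z|$ be the sum of its components and $z^+$ its componentwise positive part. We write $r^-=(-r)^+$, and $e_j$ denotes the $j$th unit vector.

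Phases are numbered $t=0,1,\dots$. At the start of phase $t$, the vector $X_t\in\mathbf Z_+^M$ counts the waiting packets known to the receiver. The vector $Y_t\in\mathbf Z_+^M$ counts the packets that are eligible for transmission but not yet reported. The receiver chooses $w_t\in\mathbf Z_+^M$ with $|w_t|\le T$, and

$$X_{t+1}=(X_t+Y_t-w_t)^+,\qquad X_0=x. \tag{2.1}$$

The information available when $w_t$ is chosen, including any randomization, is a $\sigma$-field $\mathcal F_t$. These $\sigma$-fields increase, $Y_t$ is $\mathcal F_{t+1}$-measurable, and $E|Y_t|<\infty$. Neither $Y_t$ nor $\mathcal F_t$ depends on the allocations. A *policy* $\pi$ is an adapted sequence $(w_t)$. For $0<\beta\le1$, its cost is

$$J_N^\pi(x)=\sum_{t=1}^N\beta^{t-1}E|X_t|, \tag{2.2}$$

and $V_N(x)=\inf_\pi J_N^\pi(x)$. Up to a shift of indices, (2.2) is the cost (2.11) of [1]. In the model of [1], which we call the *independent model*, $Y_t$ is independent of $\mathcal F_t$, has independent components, and has a law that does not depend on $t$.

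A policy is *reported-first* if it always allocates all $T$ slots, with $w_t\le X_t$ when $|X_t|\ge T$ and $w_t\ge X_t$ when $|X_t|<T$. Its spare allocation $\sigma_t=(w_t-X_t)^+$ then has size $(T-|X_t|)^+$, and (2.1) gives

$$\begin{aligned}|X_{t+1}|&=(|X_t|-T)^++|(Y_t-\sigma_t)^+|\\&=|X_t|+|Y_t|-T+|(\sigma_t-Y_t)^+|.\end{aligned} \tag{2.3}$$

The following is a sample-path version of [1, Lemma 3.6 and Theorem 3.8]. It requires no independence.

*Lemma 2.1:* For every policy there is a reported-first policy whose total backlog is never larger.

*Proof:* Let $X_t$ and $\tilde X_t$ be the states under the given policy and the one being constructed. Suppose $|\tilde X_t|\le|X_t|$. Choose $\bar w\ge w_t$ with $|\bar w|=T$ and put $\sigma=(\bar w-X_t)^+$. Since $X_{t+1}\ge(X_t+Y_t-\bar w)^+$,

$$|X_{t+1}|\ge|X_t|+|Y_t|-T+|(\sigma-Y_t)^+|,\qquad |X_{t+1}|\ge|(Y_t-\sigma)^+|.$$

Let the new policy use a spare allocation $\tilde\sigma$ of size $(T-|\tilde X_t|)^+$ that is componentwise comparable with $\sigma$. If $\tilde\sigma\le\sigma$, the first inequality and (2.3) give $|\tilde X_{t+1}|\le|X_{t+1}|$. Otherwise $\tilde\sigma\ge\sigma$ and $|\tilde X_t|<T$, and the second inequality and (2.3) give the same conclusion. ■

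Let each transmitter send its packets in order of arrival. Call a packet *late* if it belongs to the initial backlog or is not sent in the first phase in which it is eligible. A reported-first policy sends exactly $\min(|X_t|,T)$ late packets in phase $t$. The expected discounted number of late packets that it sends is therefore

$$\Lambda_N^\pi(x)=\sum_{t=0}^{N-1}\beta^tE\min(|X_t|,T). \tag{2.4}$$

A *position* is a pair $(j,s)$ with $1\le j\le M$ and $1\le s\le T$. In phase $t$ it is *occupied* if $Y_t^{(j)}\ge s$ and *vacant* otherwise. It is *covered* if $\sigma_t^{(j)}\ge s$. The last term of (2.3), the number of wasted slots, equals the number of covered positions that are vacant.

Rank the positions in nonincreasing order of

$$p_t(j,s)=P[Y_t^{(j)}\ge s\mid\mathcal F_t],$$

breaking ties by smaller $s$ and then by smaller $j$. The *myopic policy* $g$ is the reported-first policy that covers the first $(T-|X_t|)^+$ positions. This is a valid allocation because $(j,s)$ precedes $(j,s+1)$. By (2.3), it does not matter which reported packets are served when $|X_t|>T$.

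Our upper bounds require the following condition.

*Condition (C):* There are constants $p_1\ge\dots\ge p_T$ such that, for every $t$, the $T$ largest of the numbers $p_t(j,s)$ are almost surely $p_1,\dots,p_T$.

Condition (C) holds whenever $Y_t$ is independent of $\mathcal F_t$ and has a fixed law, and in particular in the independent model. In that case the ranking is computed only once. In general, the positions attaining $p_1,\dots,p_T$, the remaining probabilities, and the dependence among transmitters may all vary with time and with the history.

## III. BOUNDS ON THE COST OF THE MYOPIC POLICY FOR $M\ge2$

We assume (C) throughout this section and establish two properties.

(1) The myopic policy loses at most one unit of cost for each late packet sent by a competing reported-first policy (Theorem 3.4).

(2) From an empty system, its cost is at most $2/(2-\beta)$ times the optimal cost (Theorem 3.5).

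Fix a reported-first policy $\pi$, and run $\pi$ and $g$ from the same state on the same arrivals. Let $a_t$ and $b_t$ be their respective total backlogs, and define

$$d_t=b_t-a_t,\qquad \bar a_t=\min(a_t,T),\qquad \bar b_t=\min(b_t,T),\qquad m_t=\min(a_t,b_t,T).$$

We split $d_t=u_t+v_t$, where

$$u_t=\bar b_t-\bar a_t,\qquad v_t=(b_t-T)^+-(a_t-T)^+.$$

Both parts are nonnegative if $d_t\ge0$ and nonpositive if $d_t\le0$. If $W_t^g$ and $W_t^\pi$ are the numbers of wasted slots, then (2.3) gives

$$d_{t+1}=d_t+W_t^g-W_t^\pi,\qquad d_0=0. \tag{3.1}$$

In particular, each $d_t$ is bounded.

Assign to the position of rank $r$ the *level* $T+1-r$. Then $g$ covers exactly the levels $\bar b_t+1,\dots,T$. Put

$$\eta_i=1-p_{T+1-i}\quad(1\le i\le T),\qquad \eta_i=\eta_1\quad(i\le0).$$

The sequence $\eta_i$ is nonincreasing. Given $\mathcal F_t$, the position at level $i$ is vacant with probability exactly $\eta_i$ if $i\ge1$, and at least $\eta_i$ if $i\le0$. Let $\ell$ be the number of indices $i\in\{1,\dots,T\}$ with $\eta_i>0$, and let

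$$h(n)=\sum_{i=1}^n(1-\eta_i),\qquad 0\le n\le T.$$

*Lemma 3.1:* Almost surely, for every $t$,

a) $d_t\le d_t+W_t^g\le\ell$;

b) $E[d_{t+1}\mid\mathcal F_t]\le v_t+h(\bar b_t)-h(\bar a_t)\le d_t^+$.

*Proof:* Positions above level $\ell$ are almost surely occupied, so $W_t^g\le(\ell-b_t)^+$. Hence
$$d_{t+1}\le d_t+W_t^g\le\max(d_t,\ell-a_t),$$
and a) follows by induction.

Policy $\pi$ covers $T-\bar a_t$ positions, and the highest levels are the least likely to be vacant. Therefore

$$E[W_t^g-W_t^\pi\mid\mathcal F_t]\le\sum_{i=\bar b_t+1}^T\eta_i-\sum_{i=\bar a_t+1}^T\eta_i=h(\bar b_t)-h(\bar a_t)-u_t.$$

With (3.1), this gives the first inequality of b). The second holds because the increments of $h$ lie in $[0,1]$. ■

The next lemma allows us to ignore the dependence among positions. It is an elementary form of the classical convex bound for a sum with given marginals; see Meilijson and Nádas [10].

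*Lemma 3.2:* If $f$ is convex on $\{0,\dots,n\}$ and $I\subseteq\{1,\dots,n\}$ has $r$ elements, then

$$f(r)-f(0)\le\sum_{s\in I}\,[f(s)-f(s-1)].$$

*Proof:* The $i$th smallest element of $I$ is at least $i$, and the increments of $f$ are nondecreasing. ■

Suppose $\ell\ge1$. Define a potential function on the integers $d\le\ell$ by

$$\Phi(0)=0,\qquad \Phi(d)-\Phi(d-1)=\frac1{\eta_d}. \tag{3.2}$$

It is increasing and convex, and $\Phi(d)\ge d/\eta_1$. The increment $1/\eta_d$ is the mean number of phases until a position with vacancy probability $\eta_d$ is found vacant. The following lemma is the central step.

*Lemma 3.3:* If $\ell\ge1$, then

$$E[\Phi(d_{t+1})\mid\mathcal F_t]-\Phi(d_t)\le m_t-d_t. \tag{3.3}$$

*Proof:* We condition on $\mathcal F_t$ and drop the subscript $t$. Let $P$ be the set of positions covered by $g$ but not by $\pi$, and $Q$ the set covered by $\pi$ but not by $g$. Their respective sizes $k$ and $n$ satisfy

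$$n-k=\bar b-\bar a. \tag{3.4}$$

Let $H$ and $H'$ be the numbers of vacant positions in $P$ and $Q$. Then $d_{t+1}=d+H-H'$, and $d+H\le\ell$ by Lemma 3.1a). By convexity,

$$\Phi(d_{t+1})-\Phi(d)\le[\Phi(d+H)-\Phi(d)]-[\Phi(d)-\Phi(d-H')]. \tag{3.5}$$

Consider the first bracket. Let $i_1<\dots<i_{k'}$ be the levels in $P$ that do not exceed $\ell$. The other positions in $P$ are almost surely occupied. If $P$ is nonempty, then $b<T$ and all its levels exceed $b$, so $\ell\ge i_s\ge b+s\ge d+s$. Apply Lemma 3.2 with $f(s)=\Phi(d+s)$, taking for $I$ the set of indices $s$ such that level $i_s$ is vacant. This gives

$$E[\Phi(d+H)-\Phi(d)]\le\sum_{s=1}^{k'}\frac{\eta_{i_s}}{\eta_{d+s}}\le k. \tag{3.6}$$

Now consider the second bracket. The $n$ levels in $Q$ are distinct and at most $\bar b$. The $s$th lowest is thus at most $\bar b-n+s$, and it is vacant with probability at least $\eta_{\bar b-n+s}$. Lemma 3.2 with $f(s)=\Phi(d-s)$ gives

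$$E[\Phi(d)-\Phi(d-H')]\ge S,\qquad\text{where }\ S=\sum_{s=1}^n\frac{\eta_{\bar b-n+s}}{\eta_{d+1-s}}. \tag{3.7}$$

By (3.5)–(3.7), it remains to prove

$$S\ge k+d-m. \tag{3.8}$$

*Case 1: $d\ge0$.* Here $m=\bar a$. Also $d\le\bar b$, because $d\le b$ and $d\le\ell\le T$. Put $r=k+d-\bar a$. By (3.4), $r=n-(\bar b-d)\le n$. If $r\le0$, there is nothing to prove. Otherwise the first $r$ terms of $S$ are

$$\frac{\eta_{d-r+1}}{\eta_d},\quad\frac{\eta_{d-r+2}}{\eta_{d-1}},\quad\dots,\quad\frac{\eta_d}{\eta_{d-r+1}}.$$

They are positive and their product is 1. By the arithmetic–geometric mean inequality, their sum is at least $r$. The other terms are nonnegative, so (3.8) holds.

*Case 2: $d<0$.* Here $m=\bar b$, and every denominator in $S$ equals $\eta_1$. Each term with $s\le n-\bar b$ equals 1. Using (3.4) and $u\ge d$, we obtain

$$S\ge n-\bar b=k+u-\bar b\ge k+d-m.\qquad ■$$

*Theorem 3.4:* Under (C), for every reported-first policy $\pi$, every $x$ and $N$, and every $\beta\in(0,1]$,

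$$J_N^g(x)-J_N^\pi(x)\le\sum_{t=0}^{N-1}\beta^tE\,m_t\le\Lambda_N^\pi(x). \tag{3.9}$$

*Proof:* The second inequality is immediate from (2.4). If $\ell=0$, the first follows from Lemma 3.1a). Let $\ell\ge1$, and define

$$c_n=\sum_{t=1}^nE[m_{t-1}-d_t],\qquad c_0=0.$$

We show by induction that $c_n\ge0$. Suppose $c_{n-1}\ge0$, and put $r=c_{n-1}+E\,m_{n-1}\ge0$. Summing (3.3) over $0\le t<n$ and using $d_0=0$, we find $E\,\Phi(d_n)\le r$. Hence

$$E\,d_n\le\eta_1E\,\Phi(d_n)\le\eta_1r\le r,$$

so $c_n=r-E\,d_n\ge0$. Summation by parts now gives

$$\sum_{t=1}^N\beta^{t-1}E[m_{t-1}-d_t]=\beta^{N-1}c_N+\sum_{t=1}^{N-1}(\beta^{t-1}-\beta^t)c_t\ge0,$$

which is the first inequality of (3.9). ■

By Lemma 2.1, an optimal policy may be taken to be reported-first, so the theorem applies to it. A late packet is charged only once in (3.9), however long it waits, and a packet sent on time is not charged at all. Combining the theorem with the one-step bound of Lemma 3.1b) gives a bound on the ratio of costs.

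*Theorem 3.5:* Under (C), for every policy $\pi$, every $x$ and $N$, and every $\beta\in(0,1]$,

$$(2-\beta)\,J_N^g(x)\le2J_N^\pi(x)+\min(|x|,T). \tag{3.10}$$

In particular,

$$J_N^g(0)\le\frac2{2-\beta}\,V_N(0), \tag{3.11}$$

and, for $\beta=1$ and every $x$,

$$\limsup_{N\to\infty}\frac{J_N^g(x)}N\le2\limsup_{N\to\infty}\frac{J_N^\pi(x)}N. \tag{3.12}$$

*Proof:* By Lemma 2.1, we may assume that $\pi$ is reported-first. Lemma 3.1b) gives

$$J_N^g(x)-J_N^\pi(x)\le\sum_{t=0}^{N-1}\beta^tE\,d_t^+.$$

Add this to the first inequality of (3.9). We have $m_0+d_0^+=\min(|x|,T)$, and $m_t+d_t^+\le b_t$ for all $t$. Therefore

$$2J_N^g(x)-2J_N^\pi(x)\le\min(|x|,T)+\beta J_N^g(x).$$

This is (3.10), and the other two statements follow from it. ■

By monotone convergence, (3.10) also holds over the infinite horizon.

*Remark 1:* For every initial state there is also the purely multiplicative bound $J_N^g(x)\le3V_N(x)/(2-\beta)$. For $\ell=0$ this follows from Lemma 3.1a). Otherwise, take $t=0$ in the proof of Lemma 3.3. Then $d=0$ and $n=k$, so $E\,H'\ge E\,H$. Since $\eta_1\le1$, (3.5) and (3.6) give

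$$E\,\Phi(d_1)\le k-E\,H'\le E[k-H]\le E\,a_1.$$

The last step holds because $k-H$ counts occupied positions that $\pi$ does not cover. Thus $m_0$ may be replaced by $E\,a_1\le J_N^\pi(x)$ in the proofs of both theorems.

## IV. THE MYOPIC POLICY WHEN THE LOAD IS LIGHT

We say that the *load is at most* $\rho$ if

$$E\big[\,|Y_t|\;\big|\;\mathcal F_t\big]\le\rho T\qquad\text{for all }t. \tag{4.1}$$

When $\rho$ is small, backlog in excess of $T$ drains quickly. This lowers the factor 2 toward $3/2$, uniformly in $M$ and $T$.

*Theorem 4.1:* Assume (C) and (4.1) with $\rho<1$. Then, for every $N$ and every $\beta\in(0,1]$,

$$J_N^g(0)\le\left(\frac1{1-\rho}+\frac1{2-\rho}\right)V_N(0). \tag{4.2}$$

*Proof:* Fix a reported-first policy $\pi$ and keep the notation of Section III. It suffices to prove (4.2) with $J_N^\pi(0)$ in place of $V_N(0)$, for $\beta=1$ and all $N$. The general case then follows by summation by parts and Lemma 2.1. Define

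$$A=\sum_{t=1}^NE\,a_t,\qquad D=\sum_{t=1}^NE\,d_t,\qquad \Delta=\sum_{t=0}^{N-1}E[d_{t+1}-v_t].$$

Since $v_0=0$, we have $\Delta=\sum_{t=1}^NE\,u_t+E\,v_N$. Hence

$$\sum_{t=1}^NE\,u_t\le\Delta+E(a_N-T)^+. \tag{4.3}$$

We first bound $\Delta$. The function $h$ is convex, with $h(0)=0$ and $h(T)=p_1+\dots+p_T\le\rho T$. Thus $0\le h(n)\le\rho n$. By Lemma 3.1b), $\bar b_0=0$, and (4.3),

$$\Delta\le\rho\sum_{t=1}^NE\,\bar b_t=\rho\sum_{t=1}^NE[\bar a_t+u_t]\le\rho(A+\Delta).$$

Therefore

$$\Delta\le\frac\rho{1-\rho}A. \tag{4.4}$$

We next show that

$$(1-\rho)v_t\le(a_t-T)^++E[u_{t+1}^+\mid\mathcal F_t]. \tag{4.5}$$

This is clear if $v_t\le0$. Suppose $v_t>0$ and put $z=(a_t-T)^+$. Then $b_t>T$, so (2.3) gives $b_{t+1}=z+v_t+|Y_t|$ and $a_{t+1}\le z+|Y_t|$. Moreover $v_t\le d_t\le T$ by Lemma 3.1a). Consequently,

$$u_{t+1}\ge\min\{v_t,\,(T-z-|Y_t|)^+\}\ge\frac{v_t}T\,(T-z-|Y_t|).$$

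By (4.1), the conditional mean of the last expression is at least $(1-\rho)v_t-z$. This proves (4.5).

Summing (4.5) over $0\le t<N$ yields

$$(1-\rho)(D-\Delta)\le\sum_{t=1}^{N-1}E(a_t-T)^++\sum_{t=1}^NE\,u_t^+.$$

Since $m_0=0$ and $m_t=\bar a_t-u_t^-\ge0$, Theorem 3.4 yields

$$D\le\sum_{t=1}^NE[\bar a_t-u_t^-].$$

Adding these two inequalities and using (4.3), we obtain

$$(2-\rho)D-(1-\rho)\Delta\le A+\Delta,$$

that is, $D\le A/(2-\rho)+\Delta$. By (4.4),

$$J_N^g(0)=A+D\le\left(\frac1{1-\rho}+\frac1{2-\rho}\right)A.\qquad ■$$

## V. SHARPNESS OF THE BOUNDS

All examples in this section start from $x=0$, and we omit $x$ from the notation.

### A. Independent Arrivals

The bound of one phase per late packet is already sharp in the model of [1] with two transmitters.

*Theorem 5.1:* Consider the independent model with $M=2$ and any $T\ge1$.

a) Let $\beta=1$ and $c<1$. There are arrival laws and a horizon $N$ such that $J_N^g-V_N>c\,\Lambda_N^\pi$ for every reported-first policy $\pi$.

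b) Let $\beta\in(0,1]$, $\rho>0$, and $c<1+\beta/2$. There are arrival laws with load at most $\rho$ and a horizon $N$ such that $J_N^g>c\,V_N$.

*Proof:* Fix an integer $K\ge2$. Let $Y_t^{(1)}=KT$ with probability $\varepsilon$ and $Y_t^{(2)}=T$ with probability $\varepsilon+\varepsilon^2$, each being zero otherwise. The myopic policy gives all spare slots to transmitter 2. Let $\pi_1$ be the reported-first policy that gives them all to transmitter 1.

Fix $N$ and let $\varepsilon\to0$. The total cost of a sample path is bounded, so paths with two or more batches contribute $O(\varepsilon^2)$. On paths with a single batch, the backlogs in units of $T$ are as follows.

- A batch at transmitter 1 produces successive backlogs $K,K-1,\dots,1$ under $g$, and $K-1,\dots,1,0$ under $\pi_1$.
- A batch at transmitter 2 produces no backlog under $g$, and backlog 1 for one phase under $\pi_1$.

Put $B_N=\sum_{t=0}^{N-1}\beta^t$. The horizon truncates only batches in the last $K$ phases, whose share of $B_N$ vanishes as $N\to\infty$. Letting first $\varepsilon\to0$ and then $N\to\infty$, we get

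$$\frac{J_N^g}{\varepsilon TB_N}\to\sum_{s=0}^{K-1}\beta^s(K-s),\qquad \frac{J_N^{\pi_1}}{\varepsilon TB_N}\to1+\sum_{s=0}^{K-1}\beta^s(K-1-s). \tag{5.1}$$

For $K=2$ the limits are $2+\beta$ and 2. Since the load tends to zero with $\varepsilon$, this proves b).

For $\beta=1$ the limits differ by $K-1$. A reported-first policy cannot send more late packets than arrive, so $\Lambda_N^\pi\le\varepsilon TN(K+1+\varepsilon)$. Part a) follows by choosing $K$ with $(K-1)/(K+1)>c$. ■

*Corollary 5.2:* For $0<\rho<1$, let $R(\rho)$ be the supremum of $J_N^g/V_N$ in the independent model with $\beta=1$. The supremum is over all $M$, $T$, $N$, and arrival laws with load at most $\rho$ and $V_N>0$. Then

$$\frac32\le R(\rho)\le\min\left\{2,\ \frac1{1-\rho}+\frac1{2-\rho}\right\}.$$

In particular, $R(\rho)\to3/2$ as $\rho\to0$.

*Proof:* Combine Theorems 3.5, 4.1, and 5.1b). ■

### B. Dependent Arrivals Satisfying Condition (C)

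In the full class covered by Theorem 3.5, the ratio is sharp for every discount factor. Without discounting it cannot be improved even by changing the rule, unless the rule knows something about later phases.

To state this, call a rule *online* if it chooses $w_t$, possibly at random, knowing only $M$, $T$, $N$, the past arrivals, and the conditional joint laws of $Y_s$ given $\mathcal F_s$ for $s\le t$. The myopic policy is online. The minimum $V_N$ is still taken over policies that know the law of the entire process.

*Theorem 5.3:* Let $T=1$.

a) For every $\beta\in(0,1]$ and $c<2/(2-\beta)$, there are $M$, $N$, and an arrival process satisfying (C) such that $J_N^g>c\,V_N$.

b) Let $\beta=1$ and $c<2$. For every online rule, there are $M$, $N$, and an arrival process satisfying (C) on which the rule costs more than $c\,V_N$.

*Proof:* Let $M\ge3$ and $p=1/M$. In both constructions, $Y_0$ selects one of two regimes for all phases $t\ge1$. Within a regime, the phases are independent.

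- In the *busy* regime, one packet arrives per phase, at a uniformly chosen transmitter. No policy can reduce the backlog, and a reported-first policy keeps a positive backlog constant.
- In the *quiet* regime, transmitter 1 receives one packet with probability $p$, and the others receive none. Under $g$, a positive backlog falls by one with probability $1-p$ and otherwise stays fixed. A zero backlog stays zero.

In either regime, the largest occupation probability is $p$.

*Proof of a):* Let $Y_0=2e_1$ with probability $p(1-p)$, let $Y_0=e_2$ with probability $p$, and let $Y_0=0$ otherwise. The regime is busy exactly when $Y_0=2e_1$. Condition (C) holds with $p_1=p$.

The myopic policy gives the first slot to transmitter 2, so $J_N^g=2p(1-p)B_N$. Giving that slot to transmitter 1, and acting myopically afterward, costs at most $p(1-p)B_N+p/(1-p)$. Hence

$$\liminf_{M\to\infty}\frac{J_N^g}{V_N}\ge\frac{2B_N}{B_N+1}.$$

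The right side tends to $2/(2-\beta)$ as $N\to\infty$.

*Proof of b):* With probability $1/2$, let $Y_0=0$. Otherwise, choose two distinct transmitters uniformly and give each one packet. Every transmitter then receives a packet with probability $p$. For each $j$, define a process in which the regime is busy exactly when $Y_0^{(j)}=1$. All $M$ processes satisfy (C), and they are indistinguishable to an online rule in phase 0.

Choose $j$ so that the rule gives it the first slot with probability at most $1/M$. For this process, the probability that the regime is busy and the first slot is used is at most

$$\frac1{M^2}+\frac1{M(M-1)}\le\frac2{M(M-1)}.$$

The busy regime has probability $1/M$, and its backlog never decreases. The rule therefore costs at least

$$\frac{2N}M\left(1-\frac1{M-1}\right).$$

Now give the first slot to $j$ and act myopically afterward. The busy regime contributes $N/M$ to the cost. The quiet regime starts with backlog at most 2 and contributes at most $3/(1-p)\le6$. Thus $V_N\le N/M+6$. Taking $M$ large and then $N$ large proves b). ■

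*Remark 2:* Condition (C) cannot simply be dropped. Take $T=1$, $M=2$, and $\beta=1$. Let $Y_0=e_1$ with probability $1/3$ and $Y_0=e_2$ otherwise. For $t\ge1$, let $Y_t=e_1$ in the first case and $Y_t=0$ in the second. Then $J_N^g=N/3$, whereas giving the first slot to transmitter 1 and then acting myopically costs $2/3$.

## CONCLUSION

In the model of [1], solving the dynamic program saves at most one phase of waiting per late packet over a policy that needs only one ranking of tail probabilities, and this bound is sharp. From an empty system the myopic cost is within a factor $2/(2-\beta)$ of the minimum. That factor is exact over all arrival processes satisfying (C).

We have not determined the exact worst-case ratio within the independent model. From an empty system it lies between $1+\beta/2$ and $2/(2-\beta)$, and for $\beta=1$ it tends to $3/2$ as the load vanishes. Whether $3/2$ is an upper bound at every load remains open.
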